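\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{One Gradient per Sample Is Not Enough:\\ Instance-Optimal Stochastic Frank-Wolfe Needs Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent The stochastic Frank-Wolfe variants of Goldfarb, Iyengar and Zhou evaluate one gradient per sample, as do stochastic gradient descent and its averaged and accelerated forms. We prove that no method of this kind matches empirical risk minimization (ERM) on every problem. For $L$-smooth, $\mu$-strongly convex objectives with $N(0,\sigma^2I_p)$ gradient noise, each such method has excess risk $\Omega(\sigma^2p/(\sqrt{\mu L}\,n))$ on a problem where ERM has $O(\sigma^2p/(Ln))$. This holds for arbitrarily large $n$ in a dimension that depends only on $L/\mu$. The gap recurs infinitely often on a generic fixed objective, and when $L/\mu$ grows with $n$ it separates the rates $n^{-2/3}$ and $n^{-1}$. Two gradients per sample remove the gap. A one-pass away-step Frank-Wolfe method then attains the local risk of every instance with $O(\log^2 n)$ linear optimizations, without a Hessian or strict complementarity.
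\end{abstract}

\section{Introduction}
\textbf{Motivation.} Goldfarb, Iyengar and Zhou \cite{GIZ} showed that the away-step and pairwise Frank-Wolfe methods keep a linear rate over polytopes when gradients are averaged over fresh batches of growing size. Their proof compares each iteration with the empirical problem defined by its batch, and they suggest variance reduction as a way to use fewer samples. The natural target for such a comparison is the minimizer of the empirical risk over all the samples. In the worst case, fresh batches already reach this target \cite{GL,LZ}. On a given problem, however, ERM can be much better than the worst case. It gains from directions in which the objective is steep or the polytope is narrow, without being told which they are. Can a method that takes one gradient from each sample gain in the same way, or is variance reduction necessary?

\medskip\noindent\textbf{Contribution.} We show that it is necessary. Let $\kappa=L/\mu$.
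\begin{itemize}
\item Every algorithm that takes one gradient per sample loses a factor $\Omega(\sqrt\kappa)$ against ERM on some problem, both in excess risk and in sample size (Theorem \ref{lower}). The noise is additive and Gaussian, and the algorithm has unlimited memory and computation.
\item The loss is not an initial transient. For each such algorithm, a generic fixed objective shows the same loss at infinitely many sample sizes (Theorem \ref{generic}). With fixed smoothness, diameter and total noise variance, the loss becomes a difference in rates, $n^{-2/3}$ against $n^{-1}$ (Corollary \ref{rates}).
\item With two gradients per sample, a Frank-Wolfe variant attains the local risk of each instance, up to constant factors in risk and sample size and a higher-order term (Theorem \ref{upper}).
\end{itemize}
The lower bound is the main result. To our knowledge it is the first polynomial separation between stochastic gradient methods and ERM in the leading statistical term of strongly convex optimization. We do not determine the exact price of one gradient per sample: our upper bound loses a factor $O(\kappa\log n)$ in sample size.

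\medskip\noindent\textbf{Related Work.} The analysis in \cite{GIZ} gives $O(\log(1/\epsilon))$ linear optimization (LO) calls and $\tilde O(\epsilon^{-4})$ samples; see also \cite{survey}. Conditional gradient sliding \cite{LZ} reaches the worst-case optimal $O(1/\epsilon)$ samples, and Hazan and Luo \cite{HL} combine it with variance reduction.

Averaged stochastic gradient descent (SGD) is asymptotically as accurate as ERM when the objective is nearly quadratic at its minimizer \cite{PJ}. Constrained versions also assume strict complementarity \cite{DR,DDJ}. Variance-reduced methods give finite-sample guarantees of this type for unconstrained problems with a regular Hessian \cite{FGKS,ROOT,JP}. Local minimax theory for linear objectives is developed in \cite{YY}. Zhu, Chatterjee, Duchi and Lafferty \cite{ZCDL} study adaptation to an individual convex function with one gradient per sample, and achieve it in dimension one. Table \ref{tab} compares these guarantees with ours.

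The classical statistical lower bounds \cite{NY,RR} do not distinguish one evaluation of a sample from many. Such distinctions are known for finding stationary points, by a logarithmic factor in the convex case \cite{Foster} and a polynomial one in the nonconvex case \cite{Arj}.

Our hard function uses Nemirovski's chain \cite{Nem}, smoothed as in the spirit of \cite{GN}. The idea of hiding a chain behind a wall comes from the parallel lower bound of Bubeck et al.\ \cite{wall}, and the information accounting follows \cite{RR}. The new ingredients are a wall that helps ERM while slowing every stochastic gradient method, and a recursion that bounds how fast information travels along the chain. Our algorithm combines streaming SVRG \cite{FGKS} with sliding \cite{LZ}, and its analysis adapts \cite{XZ}.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|l|l|}
\hline
\textbf{Algorithm} & \textbf{Gradients/sample} & \textbf{Extra conditions} & \textbf{Excess risk}\\ \hline
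ASFW \cite{GIZ} & 1 & polytope & $\tilde O(n^{-1/4})$\\
Sliding \cite{LZ} & 1 & none & worst-case optimal\\
Averaged SGD \cite{PJ,DDJ} & 1 & Hessian, strict complementarity & as ERM when $n\to\infty$\\
Streaming SVRG \cite{FGKS} & 2 & Hessian, no constraints & as ERM\\ \hline
Algorithm \ref{alg}, Option I & 1 & polytope & $O(\Psi(cn/(\kappa\log n)))$\\
Algorithm \ref{alg}, Option II & 2 & polytope & $O(\Psi(n/4))$\\
Any algorithm & 1 & on some problem & $\Omega(\sqrt\kappa\,\Psi(n/4))$\\ \hline
\end{tabular}
\caption{Guarantees with $n$ samples, omitting higher-order terms. The local risk $\Psi$ is defined in \eqref{local}.}
\label{tab}
\end{table}

\noindent\textbf{Problem description.} Let $\cP\subset\R^p$ be a polytope of diameter $D$, and consider
\begin{equation}
\min_{x\in\cP}\ \{F(x)=\E f(\xi,x)\}. \tag{SP}
\end{equation}
Each $f(\xi,\cdot)$ is convex and $L$-smooth on $\R^p$, meaning that its gradient is $L$-Lipschitz. The function $F$ is $\mu$-strongly convex, and $x^*$ is its minimizer over $\cP$. We assume $\E\|\nabla f(\xi,x^*)\|^2<\infty$. Put $h(x)=F(x)-F(x^*)$. The \emph{excess risk} of an output $\hat x\in\cP$ is $\E h(\hat x)$.

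A \emph{one-gradient algorithm} with $n$ samples chooses points $x^{(1)},\dots,x^{(n)}\in\R^p$ adaptively, possibly at random. It observes $\nabla f(\xi_t,x^{(t)})$ for i.i.d.\ samples $\xi_t$, and then outputs $\hat x\in\cP$. It knows $\cP$ and all parameters. Repeating a point gives a mini-batch. The class therefore contains the methods of \cite{GIZ} with their explicit step sizes, as well as SGD with any form of momentum, averaging or preconditioning. Our lower bounds hold in the \emph{Gaussian model}
\begin{equation}
f(\xi,x)=F(x)+\ip{\xi}{x},\qquad \xi\sim N(0,\sigma^2I_p). \tag{G}
\end{equation}

To measure the difficulty of one instance, let $\zeta_m=\frac1m\sum_{i=1}^m\nabla f(\xi_i,x^*)-\nabla F(x^*)$, and define the \emph{local risk} $\Psi$ by
\begin{equation}\label{local}
\psi(u)=\max_{x\in\cP}\{\ip{u}{x-x^*}-h(x)\},\qquad \Psi(m)=\E\,\psi(-4\zeta_m).
\end{equation}
This is a relative of the variational formula of Chatterjee \cite{Cha} for constrained least squares. The function $\psi$ is convex and nonnegative, with $\psi(0)=0$. Hence $\Psi$ is nonincreasing in model (G). Lemma \ref{bench} explains why it is the right benchmark.

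\section{Stochastic Frank-Wolfe with One or Two Gradients per Sample}
Algorithm \ref{alg} accesses $\cP$ only through a procedure $\mathrm{AFW}(g,x)$. This procedure runs the away-step Frank-Wolfe method with line search on $y\mapsto\ip gy+L\|y-x\|^2$. It starts at a vertex that minimizes $\ip g\cdot$, and stops at the first iterate $y$ with
\begin{equation}\label{gap}
\max_{z\in\cP}\ip{g+2L(y-x)}{y-z}\le\delta .
\end{equation}

\begin{algorithm}[H]
\caption{Stochastic away-step Frank-Wolfe with one (I) or two (II) gradients per sample}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $x^{(0)}\in\cP$, integers $m\ge3$ and $K\ge1$, tolerance $\delta>0$.
\STATE Set $T=\lceil9\kappa\log m\rceil$, $b=\lfloor m/T\rfloor$ and $q=1+1/(8\kappa)$.
\FOR{$k=1,\dots,K$}
\STATE Option II only: let $\bar g$ be the average of $\nabla f(\xi,x^{(0)})$ over $m$ fresh samples.
\FOR{$t=0,\dots,T-1$}
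\STATE Draw $b$ fresh samples $\xi_1,\dots,\xi_b$.
\STATE Option I: $g^{(t)}=\frac1b\sum_i\nabla f(\xi_i,x^{(t)})$.
\STATE Option II: $g^{(t)}=\bar g+\frac1b\sum_i[\nabla f(\xi_i,x^{(t)})-\nabla f(\xi_i,x^{(0)})]$.
\STATE Set $x^{(t+1)}=\mathrm{AFW}(g^{(t)},x^{(t)})$.
\ENDFOR
\STATE Replace $x^{(0)}$ by $\bar x=\sum_{t<T}q^tx^{(t+1)}/\sum_{t<T}q^t$.
\ENDFOR
\STATE {\bfseries Return:} $\hat x=x^{(0)}$.
\end{algorithmic}
\end{algorithm}

\noindent We use Theorems 1 and 2 of \cite{LJJ} in the following form. Let $w_\cP>0$ be the pyramidal width of $\cP$, and let the objective be $\mu'$-strongly convex and $L'$-smooth. Started at a vertex, $t$ iterations of the away-step method reduce the suboptimality by the factor $\exp(-t\mu'w_\cP^2/(8L'D^2))$. Suboptimality $e\le L'D^2/2$ implies a Frank-Wolfe gap of at most $D\sqrt{2L'e}$. In our case $\mu'=L'=2L$, and the initial suboptimality is at most $LD^2$. So AFW makes
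\begin{equation}\label{locount}
O\big((D/w_\cP)^2\log(2+LD^2/\delta)\big)
\end{equation}
LO calls.

\section{Convergence Proof}
We first relate the local risk to ERM and to the best possible estimator, and then analyze one epoch.

\begin{Lemma}\label{bench}
Consider model (G) with $n$ samples.

(a) ERM has excess risk at most $\Psi(n)/3$.

(b) Replace $F$ by $F-\ip u\cdot$, where $u\sim N(0,\sigma^2I_p/n)$. Every estimator has average excess risk at least $\Psi(16n)/4$, even if it knows $F$ and sees the sampled functions in full.
\end{Lemma}
\begin{proof}
(a) ERM minimizes $F+\ip{\zeta_n}\cdot$. Hence $h(\hat x)\le\ip{-\zeta_n}{\hat x-x^*}\le\frac14(\psi(-4\zeta_n)+h(\hat x))$.

(b) The data amount to the vectors $u-\xi_i$. The posterior mean $\hat u$ of $u$ has the same law as $u/\sqrt2$. The average excess risk equals $\E\psi(u)-\E[\ip{\hat u}{\hat x-x^*}-h(\hat x)]$, which is at least $\E\psi(u)-\E\psi(\hat u)$. By convexity this is at least $(1-1/\sqrt2)\E\psi(u)$, and $\E\psi(u)=\Psi(16n)$.
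\end{proof}

\begin{Lemma}\label{epoch}
Suppose $m\ge44T$. Put $\bar\Psi=\Psi(b)$ under Option I and $\bar\Psi=\Psi(m)$ under Option II. An epoch started at $x^{(0)}$ satisfies
\[\E h(\bar x)\le2\bar\Psi+8\delta+(22T/m)\,h(x^{(0)}).\]
\end{Lemma}
\begin{proof}
Let $h_t=\E h(x^{(t)})$ and $R_t=\E\|x^{(t)}-x^*\|^2$. Convexity, smoothness and the optimality of $x^*$ give
\[\E\|\nabla f(\xi,x)-\nabla f(\xi,x^*)\|^2\le2Lh(x)\qquad(x\in\cP).\]
Write $g^{(t)}=\nabla F(x^{(t)})+\zeta+\eta+\nu$ as follows. Under Option I, $\zeta$ is the gradient error of the current batch at $x^*$, and $\eta=0$. Under Option II, $\zeta$ is the gradient error at $x^*$ of the batch defining $\bar g$, and $\eta=\bar g-\nabla F(x^{(0)})-\zeta$. In both cases $\nu$ has mean zero given the past, and
\[\E\psi(-4\zeta)=\bar\Psi,\qquad \E\|\eta\|^2\le2Lh_0/m,\qquad \E\|\nu\|^2\le4L(h_t+h_0)/b.\]
Put $x=x^{(t)}$ and $y=x^{(t+1)}$. By smoothness, convexity and \eqref{gap},
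\[h(y)\le\delta+L\|x-x^*\|^2-L\|y-x^*\|^2-\tfrac L2\|y-x\|^2-\ip{\zeta+\eta+\nu}{y-x^*}.\]
Since $h(y)\ge\frac\mu2\|y-x^*\|^2$, the three error terms satisfy
\begin{align*}
-\ip\zeta{y-x^*}&\le\tfrac14h(y)+\tfrac14\psi(-4\zeta),\\
-\ip\eta{y-x^*}&\le\tfrac14h(y)+2\|\eta\|^2/\mu,\\
-\ip\nu{y-x^*}&\le\tfrac L2\|y-x\|^2+\|\nu\|^2/(2L)-\ip\nu{x-x^*}.
\end{align*}
Take expectations and use $h_{t+1}/4\ge\mu R_{t+1}/8$. With $e=\delta+\bar\Psi/4+(4\kappa/m+2/b)h_0$, we get
\[\tfrac14h_{t+1}+qLR_{t+1}\le LR_t+\tfrac2bh_t+e.\]
Multiply by $q^t$ and sum over $t<T$. Because $2q/b\le1/8$ and $LR_0\le2\kappa h_0$,
\[\tfrac18\sum_{t<T}q^th_{t+1}\le3\kappa h_0+e\sum_{t<T}q^t.\]
Now $\sum_{t<T}q^t=8\kappa(q^T-1)$ and $q^T\ge m$. Jensen's inequality gives
\[\E h(\bar x)\le2\bar\Psi+8\delta+\Big(\frac{32\kappa}m+\frac{16}b+\frac3{m-1}\Big)h_0 .\]
The three coefficients are at most $4T/m$, $17T/m$ and $T/m$.
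\end{proof}

\begin{Theorem}\label{upper}
Suppose $m\ge44T$. Algorithm \ref{alg} makes one pass over at most $2Km$ samples, and its number of LO calls is $KT$ times \eqref{locount}. With $x^{(0)}$ denoting its input,
\[\E h(\hat x)\le4\bar\Psi+16\delta+(22T/m)^Kh(x^{(0)}).\]
\end{Theorem}
\begin{proof}
Apply Lemma \ref{epoch} to each epoch and use $22T/m\le1/2$.
\end{proof}

\noindent\textbf{Remark:} Take $K=2$, $m=\lfloor n/4\rfloor$ and $\delta=n^{-2}$. For fixed $L$, $\mu$, $\cP$ and initial gap, Option II has excess risk at most $4\Psi(\lfloor n/4\rfloor)+O(n^{-2}\log^2n)$ and makes $O(\log^2n)$ LO calls. Option I has the same guarantee with the sample size divided by $O(\kappa\log n)$. We show next that a polynomial loss in $\kappa$ is unavoidable.

\section{Lower Bound Proof}
The hard objective has $N$ hidden directions, where $N$ is of order $\sqrt\kappa$. A steep wall keeps good points close to their span, which makes ERM accurate. The directions can be discovered only in order, and only at points where the wall is low. Each discovery costs about as many samples as ERM needs for the whole problem.

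We begin in normalized units. Fix integers $N\ge9$ and $p\ge800N^4$, and put
\[\lambda=\frac1{9N},\qquad \mu_0=\frac2{81N}.\]
Let $V=(v_1,\dots,v_N)$ be orthonormal vectors in $\R^p$. Write $x_j=\ip{v_j}x$ and $x_\perp=x-\sum_jx_jv_j$. With $\Delta_N$ denoting the probability simplex, define the chain $A$ and the wall $W$ by
\begin{align*}
A(x)&=\max_{\pi\in\Delta_N}\Big\{\sum_j\pi_j\Big(9-\frac{3j}N-x_j\Big)-\frac{\|\pi\|^2}{2N}\Big\},\\
W(x)&=\max_{w\in Q}\Big\{\ip wx-\frac{\|w\|^2}{2N}\Big\},\qquad Q=\{w:\|w\|\le\sqrt N,\ \ip{v_j}w\le\lambda\text{ for all }j\}.
\end{align*}
Both are convex and $N$-smooth. Moreover $\|\nabla A\|\le1$, $W\ge0$, and $\nabla W(x)$ is the projection of $Nx$ onto $Q$.

Let $\varphi(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. The smoothed maximum $S(a,a')=a+\varphi(a'-a)$ is convex and nondecreasing in both arguments. It satisfies $\max\{a,a'-\frac12\}\le S(a,a')\le\max\{a,a'\}$. Define
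\begin{align*}
H&=S(A,W)+W, & B(x)&=3\sqrt{N\|x\|^2+N^2}-53N,\\
\tilde H&=N\,S(H/N,B/N), & F_V(x)&=\tilde H(x)+\tfrac{\mu_0}2\|x\|^2.
\end{align*}
The function $B$ removes all dependence on $V$ far from the origin, which we need for Theorem \ref{generic}. A superscript $[j]$ denotes the same construction with $v_j$ replaced by the zero vector. We measure the alignment of a point with $v_j$ by
\[c_j(x)=\frac{x_j^2}{x_j^2+\|x_\perp\|^2},\qquad Y_j(x)=c_j(x)\,\mathbf 1\{c_j(x)>\lambda^2/N\},\]
with the conventions $0/0=0$ and $Y_0\equiv1$.

Let $z=x_\perp+\sum_j\min\{x_j,0\}v_j$ and $\rho(x)=\|z\|$. If $z\ne0$, then $\sqrt Nz/\|z\|\in Q$. Using this vector in the definition of $W$ gives the first inequality below, and the second is immediate:
\begin{equation}\label{rho}
W^{[j]}(x)\ge W(x)\ge\sqrt N\rho(x)-\tfrac12,\qquad \max\{A(x),A^{[j]}(x)\}\le9+\rho(x).
\end{equation}

\begin{Lemma}\label{basic}
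(a) $H$ is convex, $2\sqrt N$-Lipschitz and $4N$-smooth. $\tilde H$ is convex, $3\sqrt N$-Lipschitz and $7N$-smooth.

(b) $\tilde H\ge H$, with equality if $\|x\|\le17\sqrt N$. If $\|x\|\ge55\sqrt N$, then $\tilde H=B-N/2$.

(c) $F_V$ and $H+\frac{\mu_0}2\|\cdot\|^2$ have the same minimizer $x^*$ over $\R^p$ and the same minimum, and $\|x^*\|\le17\sqrt N$.

(d) If $F_V(x)\le F_V(x^*)+1$, then $Y_N(x)\ge1/2$.

\noindent Parts (a) and (b) also hold for $H^{[j]}$ and $\tilde H^{[j]}$.
\end{Lemma}
\begin{proof}
(a) Convexity follows from the properties of $S$. With $\omega=\varphi'(W-A)\in[0,1]$,
\begin{equation}\label{gradH}
\nabla H=(1-\omega)\nabla A+(1+\omega)\nabla W.
\end{equation}
This has norm at most $2\sqrt N$ and Lipschitz constant at most $2N+(\sqrt N+1)^2\le4N$. Likewise, with $\tilde\omega=\varphi'((B-H)/N)$,
\begin{equation}\label{gradHt}
\nabla\tilde H=(1-\tilde\omega)\nabla H+\tilde\omega\nabla B .
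\end{equation}
We have $\|\nabla B\|\le3\sqrt N$ and $\|\nabla^2B(x)\|\le\min\{3,3\sqrt N/\|x\|\}$. So $\nabla\tilde H$ has norm at most $3\sqrt N$ and Lipschitz constant at most $4N+25\le7N$.

(b) We have $-\frac12\le H(x)\le9+2\sqrt N\|x\|$. If $\|x\|\le17\sqrt N$, then $B\le-N\le H$. If $\|x\|\ge55\sqrt N$, then $B-H\ge\sqrt N\|x\|-53N-9\ge N$. These arguments are unchanged when $v_j=0$.

(c) At $x^\circ=9\sum_jv_j$ we have $A\le0$, $W\le9N\lambda=1$ and $\frac{\mu_0}2\|x^\circ\|^2=1$. Thus the minimum of $H+\frac{\mu_0}2\|\cdot\|^2$ is at most $3$. Since $H\ge-\frac12$, its minimizer has squared norm at most $7/\mu_0<289N$. Now apply (b).

(d) Such an $x$ has $H(x)\le4$. From $H\ge A\ge6-x_N-1/(2N)$ we get $x_N\ge1$. From $H\ge2W-\frac12$ and \eqref{rho} we get $\|x_\perp\|\le2.75/\sqrt N\le1$.
\end{proof}

\noindent In the next three lemmas, $\cP$ is any polytope containing the ball of radius $17\sqrt N$ about the origin. We first show that the local risk is small.

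\begin{Lemma}\label{easy}
In model (G) with objective $F_V$, we have $\Psi(m)\le16\sigma^2p/(Nm)$ whenever $m\ge256\sigma^2p/N$.
\end{Lemma}
\begin{proof}
Replace $x$ by $x^+=\sum_j\max\{x_j,0\}v_j$. This increases neither $A$ nor the norm. It does not increase $W$ either, because the maximizer $w$ for $x^+$ is a combination of the $v_j$ with $x_j>0$, so that $\ip wx=\ip w{x^+}$. By uniqueness of the minimizer, $x^*=(x^*)^+$. Hence $w^*=\nabla W(x^*)$ lies in the span of $V$, and $\|w^*\|\le\lambda\sqrt N$.

If $u\perp V$ and $\|u\|\le\sqrt N/2$, then $w^*+u\in Q$. This gives
\[W(x)-W(x^*)-\ip{w^*}{x-x^*}\ge\ip u{x-x^*}-\frac{\|u\|^2}{2N}.\]
The function $S(A,W)$ is convex, and the gradient of $H+\frac{\mu_0}2\|\cdot\|^2$ vanishes at $x^*$. By Lemma \ref{basic}(b,c),
\[h(x)\ge\ip u{x-x^*}-\frac{\|u\|^2}{2N}+\frac{\mu_0}2\|x-x^*\|^2 .\]
Given $e\in\R^p$, take $u=e_\perp$ if $\|e_\perp\|^2\le N/4$, and $u=0$ otherwise. We obtain
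\[\psi(e)\le\frac{\|e_\perp\|^2}{2N}+\frac{\|e-e_\perp\|^2+\|e_\perp\|^2\,\mathbf 1\{\|e_\perp\|^2>N/4\}}{2\mu_0}.\]
Let $e\sim N(0,s^2I_p)$ with $s^2=16\sigma^2/m\le N/(16p)$. Then $X=\|e_\perp\|^2/s^2$ is chi-square with fewer than $p$ degrees of freedom, and the indicator vanishes unless $X>4p$. On that event $X\le\frac4{9p}(X-\E X)^2$, so $\E[X\mathbf 1\{X>4p\}]\le1$. Therefore
\[\Psi(m)\le s^2\Big(\frac p{2N}+\frac{N+1}{2\mu_0}\Big)\le\frac{s^2p}N.\qedhere\]
\end{proof}

\noindent The following lemma is the core of the argument. It says that a gradient reveals little about $v_j$ unless the query is already aligned with $v_j$ or $v_{j-1}$.

\begin{Lemma}\label{leak}
There is a universal constant $C_1\ge1$ such that, for all $x\in\R^p$ and $1\le j\le N$,
\[\|\nabla F_V(x)-\nabla F_V^{[j]}(x)\|^2\le C_1N\,(Y_j(x)+Y_{j-1}(x)).\]
\end{Lemma}
\begin{proof}
Put $Z=Y_j(x)+Y_{j-1}(x)$. Functions are evaluated at $x$ unless stated otherwise.

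\emph{Step 1: the wall.} For $\theta\in(0,1]$ let
\[r(\theta)=\theta Nx_\perp+\sum_{k\ne j}\min\{\theta Nx_k,\lambda\}v_k .\]
The optimality conditions for the two projections give
\[\nabla W=r(\theta)+\min\{\theta Nx_j,\lambda\}v_j,\qquad \nabla W^{[j]}=r(\theta')+\beta v_j,\qquad \beta=\theta'Nx_j .\]
Here $\theta$ and $\theta'$ are the largest numbers in $(0,1]$ for which the respective vectors have norm at most $\sqrt N$. In particular $\theta\ge\theta'$. Since $\theta'^2N^2(x_j^2+\|x_\perp\|^2)\le N$, we have $\beta^2\le Nc_j$.

If $\beta\le\lambda$, then $\nabla W^{[j]}\in Q$, and the two walls have the same value and gradient. Suppose $\beta>\lambda$. Then $Y_j=c_j$, and the $v_j$-coordinates of the gradients differ by $\beta-\lambda$. If $\theta'=1$, then $r(\theta)=r(\theta')$. Otherwise $\|r(\theta')\|^2=N-\beta^2$. Each coordinate of $r$ keeps its sign and is nondecreasing in absolute value, so
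\[\|r(\theta)-r(\theta')\|^2\le\|r(\theta)\|^2-\|r(\theta')\|^2\le\beta^2 .\]
Also $r(\theta')\in Q$, which gives $0\le W^{[j]}-W\le\beta x_j$. In all cases,
\begin{equation}\label{walldiff}
\|\nabla W-\nabla W^{[j]}\|\le\sqrt{2NY_j},\qquad |W-W^{[j]}|\le\sqrt{NY_j}\,|x_j|.
\end{equation}

\emph{Step 2: the chain.} We claim that, for a universal constant $C$,
\begin{equation}\label{Hdiff}
\|\nabla H-\nabla H^{[j]}\|\le C\sqrt{NZ}.
\end{equation}
If $c_j>1/2$, this follows from Lemma \ref{basic}(a). If both $W-A\ge1$ and $W^{[j]}-A^{[j]}\ge1$, the two gradients are $2\nabla W$ and $2\nabla W^{[j]}$, and \eqref{walldiff} applies.

In the remaining case, \eqref{rho} gives $\sqrt N\rho-\frac12<10+\rho$. Together with $c_j\le1/2$, this yields
\[|x_j|\le\|x_\perp\|\le\rho\le16/\sqrt N .\]
So $|W-W^{[j]}|\le16\sqrt Z$ by \eqref{walldiff}. We next show that
\begin{equation}\label{chaindiff}
\|\nabla A-\nabla A^{[j]}\|\le33\sqrt{NZ},\qquad |A-A^{[j]}|\le257\sqrt Z .
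\end{equation}
Put $y_k=9-3k/N-x_k$. The maximizer in $A$ has the form $\pi_k=N\max\{y_k-\tau,0\}$. Because $\pi_k\le1$, we have $\tau\ge y_k-1/N$ for every $k$.

Suppose $j\ge2$ and $|x_j|,|x_{j-1}|\le1/N$. Then $y_j\le y_{j-1}-1/N\le\tau$, so $\pi_j=0$. The same holds for $A^{[j]}$. The two maximizations coincide on $\{\pi_j=0\}$, so both differences in \eqref{chaindiff} vanish.

Otherwise, either $j=1$ and $Z\ge1$, or $|x_k|>1/N$ for some $k\in\{j-1,j\}$. In the latter case $c_k\ge1/(1+256N)>\lambda^2/N$. Either way $Z\ge1/(257N)$. Then \eqref{chaindiff} follows from $\|\nabla A-\nabla A^{[j]}\|\le2$ and $|A-A^{[j]}|\le|x_j|\le16/\sqrt N$.

Since $\varphi'$ is $1$-Lipschitz, $|\omega-\omega^{[j]}|\le273\sqrt Z$. Substituting these bounds into \eqref{gradH} proves \eqref{Hdiff}.

\emph{Step 3: the outer function.} If $\|x\|\ge55\sqrt N$, then $\nabla\tilde H=\nabla\tilde H^{[j]}=\nabla B$. Suppose $\|x\|<55\sqrt N$. The quantity $Z$ is constant on the open ray through $x$, and $H(0)=H^{[j]}(0)$. Integrating \eqref{Hdiff} along that ray gives $|H-H^{[j]}|\le55CN\sqrt Z$. Hence $|\tilde\omega-\tilde\omega^{[j]}|\le55C\sqrt Z$, and \eqref{gradHt} gives
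\[\|\nabla\tilde H-\nabla\tilde H^{[j]}\|\le C\sqrt{NZ}+55C\sqrt Z\cdot5\sqrt N=276\,C\sqrt{NZ}.\qedhere\]
\end{proof}

\begin{Lemma}\label{info}
Let $a_0=1/(96C_1)$, and let $V$ be a uniformly random orthonormal frame. In model (G) with objective $F_V$, every one-gradient algorithm with $n\le a_0\sigma^2p$ samples has excess risk at least $3/4$ on average over $V$.
\end{Lemma}
\begin{proof}
Regard the output as the query $x^{(n+1)}$. Let $\mathbb P_t$ be the joint law of $V$, the algorithm's random seed and the first $t$ observations. Let $\mathbb P_t^{[j]}$ be this law when the objective is $F_V^{[j]}$. Put $I_j(t)=\mathrm{KL}(\mathbb P_t\,\|\,\mathbb P_t^{[j]})$, so that $I_j(0)=0$. The chain rule and Lemma \ref{leak} give
\begin{equation}\label{KL}
I_j(t+1)-I_j(t)\le\frac{C_1N}{2\sigma^2}\,\E\big[Y_j(x^{(t+1)})+Y_{j-1}(x^{(t+1)})\big].
\end{equation}

Under $\mathbb P_t^{[j]}$, condition on the seed, the observations and $(v_k)_{k\ne j}$. Then $x=x^{(t+1)}$ is fixed, while $v_j$ is uniform on the unit sphere of the orthogonal complement of $(v_k)_{k\ne j}$. This subspace has dimension $d=p-N+1$, and the projection of $x$ onto it is $x_jv_j+x_\perp$. So $c_j(x)$ is either zero or distributed as the squared first coordinate of a uniform unit vector in $\R^d$. Its $k$-th moment is at most $(2k-1)!!/d^k$, which implies $\E^{[j]}e^{dc_j/4}\le\sqrt2$. Since $\lambda^2/N=1/(81N^3)$ and $d\ge799N^4$,
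\[\E^{[j]}e^{dY_j/8}\le1+e^{-d/(648N^3)}\,\E^{[j]}e^{dc_j/4}\le1+2^{-N}.\]
The inequality $\E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log\E_{\mathbb P'}e^X$ now yields
\[\E Y_j(x^{(t+1)})\le u_j(t):=8\,(I_j(t)+2^{-N})/d .\]
Put $u_0(t)=1$ and $\alpha=4C_1N/(\sigma^2d)$. By \eqref{KL},
\[u_j(t+1)\le u_j(t)+\alpha\,(u_j(t)+u_{j-1}(t)),\qquad 1\le j\le N.\]
Hence $U(t)=\sum_{j=0}^N2^{j-N}u_j(t)$ satisfies $U(t+1)\le(1+3\alpha)U(t)$ and $U(0)\le2^{1-N}$. As $d\ge p/2$, we have $3\alpha n\le N/4$. Therefore
\[\E Y_N(\hat x)\le U(n)\le2^{1-N}e^{N/4}\le1/8 .\]
By Markov's inequality and Lemma \ref{basic}(d), $h(\hat x)>1$ with probability at least $3/4$.
\end{proof}

\noindent\textbf{Remark:} The proof takes no union bound over queries. This is why the dimension need not grow with $n$. It remains to restore the units.

\begin{Theorem}\label{lower}
There are universal constants $\kappa_0,c,C>0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, $p\ge\kappa^2$, $\sigma>0$ and $n\ge1$. Let $\cP\subset\R^p$ contain a ball of radius $\kappa^{-1/4}\sigma\sqrt{p/n}\,/\mu$. For every one-gradient algorithm with $n$ samples, there is an $L$-smooth, $\mu$-strongly convex $F$ such that, in model (G),
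\[\E h(\hat x)\ge c\,\frac{\sigma^2p}{\sqrt{\mu L}\,n},\qquad\text{while}\qquad \Psi(m)\le C\,\frac{\sigma^2p}{Lm}\quad\text{for all }m\ge\frac{Cn}{\sqrt\kappa}.\]
\end{Theorem}
\begin{proof}
Let $N=\lfloor\sqrt\kappa/26\rfloor$, and choose $\kappa_0$ so that $N\ge9$. Then $N\ge\sqrt\kappa/29$ and $p\ge800N^4$. Let $x_c$ be the center of the ball, and set
\begin{equation}\label{scaled}
r=\frac{\mu_0\sigma}\mu\sqrt{\frac{a_0p}n},\qquad \epsilon=\frac{\mu r^2}{\mu_0}=\frac{a_0\mu_0\sigma^2p}{\mu n},\qquad F(x)=\epsilon\,F_V\Big(\frac{x-x_c}r\Big).
\end{equation}
Thus $F$ is the sum of $\frac\mu2\|x-x_c\|^2$ and a convex function with smoothness constant at most $7N\mu/\mu_0\le0.42L$. So $F$ is $L$-smooth. Since $a_0\le1/96$, the number $17\sqrt Nr$ is at most the radius of the ball.

In normalized units the noise has variance $\sigma_0^2=(\sigma r/\epsilon)^2=n/(a_0p)$. By Lemma \ref{info}, some $V$ gives
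\[\E h(\hat x)\ge\frac{3\epsilon}4=\frac{a_0\sigma^2p}{54N\mu n}\ge\frac{a_0}3\cdot\frac{\sigma^2p}{\sqrt{\mu L}\,n}.\]
By Lemma \ref{easy}, for every $m\ge256n/(a_0N)$,
\[\Psi(m)\le\frac{16\,\epsilon\sigma_0^2p}{Nm}=\frac{32\,\sigma^2p}{81N^2\mu m}\le333\,\frac{\sigma^2p}{Lm}.\qedhere\]
\end{proof}

\noindent\textbf{Remark:} By Lemma \ref{bench}(a), ERM with the same $n$ samples is more accurate on this problem by a factor $\Omega(\sqrt\kappa)$. It reaches the level of the lower bound with $O(\lceil n/\sqrt\kappa\rceil)$ samples.

\begin{Corollary}\label{rates}
Let $n$ be large, $p=\lceil n^{4/3}\rceil$ and $\sigma^2=1/p$, so that $\E\|\xi\|^2=1$. Let $\cP$ contain the unit ball and have diameter at most $4$. For every one-gradient algorithm there is a $1$-smooth convex $F$ on which its excess risk in model (G) is $\Omega(n^{-2/3})$. On the same problem, ERM and Option II of Algorithm \ref{alg} have excess risk $O(1/n)$.
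\end{Corollary}
\begin{proof}
Apply Theorem \ref{lower} with $L=1$ and $\mu=n^{-2/3}$. The required radius equals $1$. The bound for ERM follows from Lemma \ref{bench}(a). For Option II, take $K=4$, $m=\lfloor n/8\rfloor$ and $\delta=1/n$ in Theorem \ref{upper}. The last term there is $O(n^{-4/3}\log^4n)$.
\end{proof}

\noindent The objective in Theorem \ref{lower} depends on $n$. Our last result removes this dependence. Let $\mathcal X$ be the set of $L$-smooth, $\mu$-strongly convex functions on $\R^p$ whose unconstrained minimizer lies in $\cP$, taken up to additive constants. Give it the topology of locally uniform convergence of gradients. By the Arzel\`a--Ascoli theorem, $\mathcal X$ is compact and metrizable.

\begin{Theorem}\label{generic}
Let $\kappa$ exceed a universal constant, let $p\ge\kappa^2$ and $\sigma>0$, and let $\cP$ have nonempty interior. For each $n$, fix a one-gradient algorithm with output $\hat x_n$. Then every $F$ in a dense $G_\delta$ subset of $\mathcal X$ satisfies, in model (G),
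\begin{equation}\label{both}
\E h(\hat x_n)>\frac c2\cdot\frac{\sigma^2p}{\sqrt{\mu L}\,n}\quad\text{and}\quad \Psi(\lfloor n/4\rfloor)<9C\,\frac{\sigma^2p}{Ln}
\end{equation}
simultaneously for infinitely many $n$. Along these $n$, the excess risk of $\hat x_n$ is eventually $\Omega(\sqrt\kappa)$ times that of ERM and of Option II.
\end{Theorem}
\begin{proof}
Let $\mathcal U_k$ be the set of $F\in\mathcal X$ that satisfy \eqref{both} for some $n\ge k$, where $k\ge4$. By Baire's theorem, it suffices to show that each $\mathcal U_k$ is open and dense. The last assertion then follows from Lemma \ref{bench}(a) and the remark after Theorem \ref{upper}.

\emph{Openness.} Fix $n$ and let $F_i\to F$. Given the seed, the densities of the $n$ observations converge pointwise, and hence in total variation by Scheff\'e's lemma. The functions $F_i-\min F_i$ converge uniformly on $\cP$. So the excess risk is continuous in $F$. The local risk is continuous too, since
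\[\Psi(m)=\E\max_{x\in\cP}\{\ip{-4\zeta_m}x-F(x)\}+\min F .\]

\emph{Density.} Take an element of $\mathcal X$. After an arbitrarily small translation, its minimizer $x_c$ is interior to $\cP$. Write it as $g+\frac\mu2\|\cdot-x_c\|^2$. Then $g$ is convex, $(L-\mu)$-smooth and minimized at $x_c$. For $0<\gamma<1$ define
\[g_\gamma(x)=(1-\gamma)\min_{\|y\|\le\gamma}g(x+y).\]
The minimization adds $\gamma\|\cdot\|$ to the conjugate of $g$, which preserves its strong convexity. So $g_\gamma$ is convex and $(1-\gamma)(L-\mu)$-smooth. It equals its minimum on the ball of radius $\gamma$ about $x_c$, and $\nabla g_\gamma\to\nabla g$ locally uniformly as $\gamma\to0$.

Fix $\gamma$ and take $n$ large. Modify the $n$-th algorithm by adding $\nabla g_\gamma$ at the query point to each observation. Apply Theorem \ref{lower} to the modified algorithm, using a ball centered at $x_c$. Let $G_n$ be the resulting function \eqref{scaled}, and put $F_n=G_n+g_\gamma$. As $n\to\infty$, we have $r\to0$, while $\epsilon/r^2=\mu/\mu_0$ stays fixed.

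We check that $F_n$ is $L$-smooth. On $\{\|x-x_c\|<\gamma\}$ this holds because $g_\gamma$ is constant. On $\{\|x-x_c\|>\gamma/2\}$, Lemma \ref{basic}(b) shows for large $n$ that the Hessian of $G_n$ has norm at most
\[\mu+\frac\mu{\mu_0}\cdot\frac{6\sqrt Nr}\gamma\le\mu+\gamma(L-\mu).\]
So $F_n$ is locally $L$-smooth everywhere, and hence $L$-smooth.

For large $n$, the minimizer of $G_n$ lies in $\cP$ and within distance $\gamma$ of $x_c$. It therefore also minimizes $F_n$. Thus $F_n\in\mathcal X$ and $F_n-\min F_n\ge G_n-\min G_n$. The original algorithm on $F_n$ has the same output as the modified algorithm on $G_n$. Passing from $G_n$ to $F_n$ can therefore only increase the excess risk and decrease $\Psi$. For $\kappa$ and $n$ large, $\lfloor n/4\rfloor\ge n/8\ge Cn/\sqrt\kappa$, so $F_n$ satisfies \eqref{both}.

Finally, $\nabla F_n$ differs from the gradient of $g_\gamma+\frac\mu2\|\cdot-x_c\|^2$ by at most $3\sqrt N\epsilon/r$, which tends to zero. Letting $n\to\infty$ and then $\gamma\to0$ proves density.
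\end{proof}

\noindent\textbf{Remark:} The asymptotic efficiency of averaged SGD \cite{PJ} requires the objective to be nearly quadratic at its minimizer. Theorem \ref{generic} shows that some extra regularity is needed by every one-gradient algorithm, even to come within a universal constant factor of ERM.

\section{Conclusion and Future Work}
Fresh mini-batches suffice for worst-case optimal sample complexity, but no choice of batch sizes, step sizes or averaging makes them optimal on every instance. A second gradient of each sample does attain the local risk, and over a polytope it needs only $O(\log^2n)$ linear optimizations.

The exact price of one gradient per sample remains open. In sample size, it lies between $\Omega(\sqrt\kappa)$ and $O(\kappa\log n)$. We expect the smaller exponent to be correct. A proof would require an accelerated method whose sensitivity to noise is governed by $\Psi$ for arbitrary smooth objectives. It would also be useful to find the smallest dimension in which the separation occurs.

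\end{document}
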